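# One Ordered Pass of Stochastic Gradient Descent Is Optimal in Misspecified Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether single-pass stochastic gradient descent (SGD) must fall behind offline kernel methods when the model is highly misspecified. With eigenvalue decay exponent $\alpha$ and source exponent $s<1-1/\alpha$, standard SGD has excess risk $n^{-s}$, and known remedies use momentum, preconditioning or repeated passes. We show that it suffices to change the order of the examples and the scalar step sizes. For dot-product kernels on the sphere with any $\alpha>1$, including the ReLU neural tangent kernel, the last iterate of plain SGD attains the minimax rate $n^{-s\alpha/(s\alpha+1)}$ up to constants for *every* $s>0$. Each example is used at most once, and the order is chosen inside windows of $o(n)$ examples without looking at the labels. With iterate averaging, the same construction matches the classical ridge regression bound for any unknown input density bounded above and below. The construction groups nearby inputs and takes steps that exceed the stability threshold by a power of $n$. We prove that reordering alone and long steps alone both remain limited to $n^{-s}$.

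## 1 Introduction

Kernel regression is a basic setting for comparing online and offline learning. Through the neural tangent kernel (NTK), it also describes wide neural networks. Suppose the kernel eigenvalues decay as $i^{-\alpha}$ and the target has source exponent $s$. The minimax rate is then $n^{-s\alpha/(s\alpha+1)}$, and for the kernels studied here offline spectral methods attain it for all $s>0$ [3, 4].

Zhang, Lin, Liu and Fang [1] compared single-pass SGD with these methods on the sphere $\mathbb S^d$. They found SGD optimal, up to logarithms, at every polynomial scale $n\asymp d^\gamma$ and for every $s$. One exception remained. For fixed $d$ and large $n$, their optimality region for the NTK stops at $s=1/(d+1)$, which is the threshold $s=1-1/\alpha$ of Dieuleveut and Bach [2]. They point to momentum or multiple passes as the way beyond it.

The obstruction is simple. To learn a direction with eigenvalue $\lambda$, the step sizes must sum to about $1/\lambda$. Stability keeps each step of constant size, so one pass reaches only $\lambda\approx1/n$. In the *hard regime* $s<1-1/\alpha$, the statistically correct $\lambda$ is polynomially smaller.

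This argument takes the examples in the order in which they arrive. We show that **a suitable order removes the stability constraint**. A very long step becomes harmless when it is preceded and followed by a bounded number of shorter steps at nearby inputs. The resulting pass reaches every $\lambda$ whose effective dimension $\lambda^{-1/\alpha}$ is at most $n^{1-\varepsilon}$.

Two further questions follow. (i) Must the input distribution be known? (ii) Is the gain due to the order or to the long steps?

For (i), we show that an averaged version works for every density bounded above and below, with no estimation of the density or the covariance. For (ii), we show that neither ingredient improves the exponent on its own.

Our contributions are the following.

- We construct a label-independent order and step sizes for which last-iterate SGD is minimax optimal for all $\alpha>1$ and $s>0$, with no logarithmic loss. This removes the exception in [1] without altering the SGD update.
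- We obtain the offline ridge bound in one pass, for unknown input densities and every noise level. Without noise and for $s\le1$, the rate improves from $n^{-s}$ to $n^{-s\alpha(1-\varepsilon)}$.
- We prove an $n^{-s}$ lower bound for arbitrary data-independent real step sizes in arrival order. The same bound holds for arbitrary label-independent orders with stable step sizes.

## 2 Related Work

**Single-Pass SGD.** Averaged SGD is optimal for $1-1/\alpha<s\le2$ and has rate $n^{-s}$ in the hard regime [2]. Exponentially decaying steps remove the upper limit on $s$, at a logarithmic cost [1]. Li et al. [5] remove the logarithms for hypercontractive features. They also optimize the schedule subject to a stability constraint, and the hard-regime rate remains $n^{-s}$. Noiseless rates are studied in [6].

**Acceleration in the Hard Regime.** Multiple passes [7] and momentum [8, 9] enlarge the optimality region. Yarotsky [10] uses infinite memory to approach $n^{-2s}$ in part of the noiseless phase diagram. The strongest single-pass result known to us is that of Wan and Fang [11]. Under a fourth-moment condition, they reach the minimax rate up to logarithms for all power laws by combining momentum with an estimated preconditioner of polynomial rank. All of these methods reuse data or modify the update. Our window also has polynomial size, so we claim no saving in memory over [11].

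**Order, Long Steps and Locality.** Example ordering has been used to balance gradients in multi-epoch optimization [12] and to build curricula based on difficulty [13]. Our construction draws on three other lines of work.

- Recursive interleaving of long and short steps is due to Kelner et al. [14]. Their guarantees rest on a spectrum made of separated bands, and their stochastic method uses minibatches. We obtain finitely many scales by restricting the kernel to a small cap.
- Joint projection on coherent equations appears in two-subspace Kaczmarz [15]. Conditioning on nearby points is classical in spatial statistics and kernel interpolation [16, 17]. Those methods solve local linear systems, whereas we use only scalar steps on single noisy examples.
- Our step sizes come from greedy pivoting and the Newton basis [18, 19].

## 3 Preliminaries

**Notations.** The dimension $d\ge1$ is fixed. We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure on $\mathbb S^d$. The measure of $U$ is $|U|$, and $\operatorname{avg}_U$ is the uniform average over $U$. A *cap* is a geodesic ball. Constants $c,C>0$ may depend on $d$, the kernel, the bounds on the input density, and fixed exponents. They never depend on $n$, $\lambda$, the noise level or the target.

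### 3.1 Dot-Product Kernels on the Sphere

Let $Q_k$ project onto the spherical harmonics of degree $k$, a space of dimension $N_k\asymp(k+1)^{d-1}$. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. We consider
$$K(x,x')=\sum_{k\ge0}\mu_kN_kP_k(\langle x,x'\rangle),\qquad \mu_k\ge0,\qquad K(x,x)=1 .$$
Its RKHS $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\sum_k\|Q_kf\|^2/\mu_k$. For $K_x=K(x,\cdot)$, the addition theorem gives
$$\|Q_kK_x\|_{\mathcal H}^2=N_k\mu_k,\qquad \|Q_kK_x\|^2=N_k\mu_k^2. \tag{1}$$
Different degrees are inequivalent irreducible representations of $O(d+1)$. Hence bounded rotation-invariant operators and quadratic forms have no cross terms between degrees.

### 3.2 Regression in RKHS

We observe $n$ independent examples $(x_i,y_i)\sim\rho$, with $f^*(x)=\mathbb E[y\mid x]\in L^2$. The *source condition* with exponent $s$ is $f^*=T^{s/2}g$ with $\|g\|_{L^2(\rho_X)}\le1$, where $T$ is the integral operator of $K$ under $\rho_X$. For uniform inputs it reads $\sum_k\mu_k^{-s}\|Q_kf^*\|^2\le1$.

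Define the approximation errors
$$\mathcal A_{\lambda,p}(f)=\sum_k\min\{1,\lambda/\mu_k\}^p\,\|Q_kf\|^2,\qquad \mathcal A_\lambda=\mathcal A_{\lambda,1},$$
where the minimum is $1$ if $\mu_k=0$. Minimizing degree by degree gives
$$\mathcal A_\lambda(f)\le2\min_{g\in\mathcal H}\{\|f-g\|^2+\lambda\|g\|_{\mathcal H}^2\}. \tag{2}$$

## 4 Setup

### 4.1 SGD in a Chosen Order

An *ordered pass* consists of distinct indices $i_1,i_2,\dots$ and positive step sizes $\eta_1,\eta_2,\dots$. Both are determined by the inputs and by independent random numbers. The pass runs
$$f_t=f_{t-1}-\eta_t\big(f_{t-1}(x_{i_t})-y_{i_t}\big)K_{x_{i_t}},\qquad f_0=0, \tag{3}$$
and skips the examples that are not listed. It has *window* $B$ if it reads the stream in consecutive groups of $B$ examples and finishes each group before reading the next.

### 4.2 Assumptions

**Assumption 1 (Data).** $\operatorname{Var}(y\mid x)\le\sigma^2$, and $\rho_X$ has a density bounded above and below by positive constants.

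**Assumption 2 (Kernel).** For some $\alpha>1$, we have $\mu_k\asymp(k+1)^{-d\alpha}$ whenever $\mu_k\ne0$, and $\mu_k\neq0$ for all large even $k$.

*Remark.* The normalized ReLU NTK of any depth at least two satisfies Assumption 2 with $\alpha=1+1/d$ [20]. Summation over degrees gives
$$\sum_kN_k\min\{\mu_k,t\}\le Ct^{1-1/\alpha}\quad(t>0),\qquad \sum_{k\ge1,\ \mu_k\le t}N_k\mu_k^2\ge ct^{2-1/\alpha}\quad(0<t\le1). \tag{4}$$

### 4.3 Construction of the Order

Fix $\varepsilon\in(0,1)$. Call $\lambda$ *admissible* if $n^{-\alpha(1-\varepsilon)}\le\lambda\le1$. The window is
$$B=\big\lceil n^{\varepsilon/2}B_\lambda\big\rceil,\qquad B_\lambda=\max\{1,(n\lambda)^{-1/(\alpha-1)}\}.$$
Since $B_\lambda\le\lambda^{-1/\alpha}\le n^{1-\varepsilon}$, we have $B=o(n)$.

Put $\nu=d(\alpha-1)/2$ and $\beta=(1+\varepsilon/(4\alpha))/(\alpha-1)$. Choose $\nu'\in(0,\nu)$ and $\theta>0$ such that
$$b:=2\theta+(1/2+2\theta)/\nu'\qquad\text{satisfies}\qquad bd<bd\alpha-1<\beta .$$
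The first inequality always holds, because $b>1/(2\nu)$. The second holds when $\nu'$ is close to $\nu$ and $\theta$ is small. Let $D=\binom{d+\lfloor\nu'\rfloor}{d}$ and $R=1+\lceil2/\theta\rceil$. Two large constants $\Gamma$ and $\tau_0$, independent of $\rho$, are fixed in Lemma 5.

**Blocks.** A *block of scale $\tau$* is a list of slots, each carrying a region and a step size. If $\tau<\tau_0$, it has one slot, with region $\mathbb S^d$ and step size $\tau/\tau_0$. If $\tau\ge\tau_0$, it is built as follows.

1. Let $r=\tau^{-b}$, and fix a closed cap $\mathcal C$ of radius $h=\tau^{2\theta}r$. Choose $X_1,X_2,\dots\in\mathcal C$ greedily: $X_j$ maximizes the squared $\mathcal H$-distance from $K_X$ to $\operatorname{span}\{K_{X_i}:i<j\}$. Call this maximum $v_j$, so that $1=v_1\ge v_2\ge\cdots$.
2. Choose $\eta\in\{\tau,\Gamma\tau,\dots,\Gamma^D\tau\}$ such that no $v_j$ lies in $(1/\eta,\Gamma/\eta]$. Let $q$ count the $v_j>1/\eta$. Lemma 2 shows that $\eta$ exists and $1\le q\le D$.
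3. For $j\le q$, let $U_j$ be the cap of radius $r$ around $X_j$. The letter $j$ denotes a slot with region $U_j$ and step size $1/v_j$. Define the words
$$W_0=\emptyset,\qquad W_j=W_{j-1}\,(j\,W_{j-1})^{2R}.$$
4. The block is $W_q*W_q$. The middle slot $*$ has step size $\eta$, and its region is chosen uniformly from $U_1,\dots,U_q$.

Every block is a palindrome whose length is at most a constant $L$. For the NTK, $q=1$. The block is then $2R$ unit steps, one long step, and $2R$ unit steps, all in one cap.

**Mixed blocks.** List $\tau,\tau/2,\tau/4,\dots$ down to the first value below $\tau_0$. A *mixed block of scale $\tau$* uses the scale $\tau$ with probability $1/2$, and otherwise a uniformly chosen scale from the list. All its regions are then moved by one Haar-distributed element of $O(d+1)$.

**Filling the slots.** Each window serves $\lfloor B/L\rfloor$ consecutive mixed blocks, so $M=\lfloor n/B\rfloor\lfloor B/L\rfloor\asymp n$ blocks are available. Before seeing the data, draw all blocks independently, together with a $\mathrm{Poisson}(B/2)$ count for each window. Redraw until, in every window, the count is at most $B$ and
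$$\sum_{\text{slots }U}\mathbf 1_U(x)/|U|\le2^{d+1}B\qquad\text{for all }x. \tag{5}$$
In each window, take that many examples from the front. Send each independently to the slot $U$ with probability $\mathbf 1_U(x)/(2^{d+1}B|U|)$, and skip it with the remaining probability. A slot keeps the first example it receives. A block is run by (3) if all its slots are filled, and is skipped otherwise.

**Schedules.** Stage $j=0,\dots,J-1$ consists of $M_j$ mixed blocks of scale $\tau_j$. In both schedules below, $J$ is the first index with $\lambda_J>1$.

- **Exponentially Decaying Scale.** Take $\lambda_j=2^j\lambda$, $M_j=\lfloor M/(2(j+1)^2)\rfloor$ and $\tau_j=\Lambda/(\lambda_jM_j)$, for a constant $\Lambda$. The output $f^{dec}$ is the last iterate.
- **Constant Scale with Averaged Iterates.** Take $\lambda_j=n^{\varepsilon j}\lambda$, $M_j=\lfloor M/J\rfloor$ and $\tau_j=1/(\lambda_jM_j)$. Here $J\le1+\alpha/\varepsilon$. Each stage returns the average of the iterates at the starts of its blocks, and the next stage starts from this average. The output $f^{avg}$ is the last average.

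### 4.4 Minimax Lower Bound

The following known bound is our benchmark. It is not used in the proofs.

**Proposition 1** ([3, 4]; for the NTK, [1, Proposition 2]). *Suppose the positive eigenvalues of $T$ decay as $i^{-\alpha}$ and the noise is standard Gaussian. For every $s>0$, every estimator has worst-case expected excess risk at least $cn^{-s\alpha/(s\alpha+1)}$ under the source condition.*

## 5 Main Result

Assumptions 1 and 2 are in force throughout.

### 5.1 Convergence Rates of an Ordered Pass

**Theorem 1 (Last Iterate).** *Let $\rho_X$ be uniform, and fix $\varepsilon\in(0,1)$ and $p\ge2$. There are constants $\Lambda,C,n_0$ such that, for all $n\ge n_0$, all admissible $\lambda$ and all $f^*\in L^2$,*
$$\mathbb E\|f^{dec}-f^*\|^2\le C\,\mathcal A_{\lambda,p}(f^*)+C\big(\sigma^2+\mathcal A_\lambda(f^*)\big)\frac{\lambda^{-1/\alpha}}n .$$

The new feature is the range of $\lambda$, which extends from $1/n$ down to almost $n^{-\alpha}$. Since $p$ is arbitrary, the rate at a fixed noise level does not saturate.

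**Theorem 2 (Unknown Input Density).** *Fix $\varepsilon\in(0,1)$. There are constants $C,n_0$ such that, for all $n\ge n_0$, all admissible $\lambda$ and all $f^*\in L^2$,*
$$\mathbb E\|f^{avg}-f^*\|_{L^2(\rho_X)}^2\le C\min_{g\in\mathcal H}\Big\{\|f^*-g\|^2_{L^2(\rho_X)}+\lambda\|g\|_{\mathcal H}^2\Big\}+C\sigma^2\frac{\lambda^{-1/\alpha}}n .$$
*The algorithm does not depend on $\rho_X$.*

The right side is the classical bias–variance bound for kernel ridge regression. The theorem needs neither smoothness of the density nor boundedness of $f^*$.

**Corollary 3 (Optimal Rates).** *Assume the source condition with exponent $s>0$.*

*(i) Let $\sigma\le1$, $\varepsilon\le s\alpha/(s\alpha+1)$ and $\lambda=n^{-\alpha/(s\alpha+1)}$. For uniform inputs and every $s>0$,*
$$\mathbb E\|f^{dec}-f^*\|^2\le Cn^{-\frac{s\alpha}{s\alpha+1}} .$$
*For $s\le1$, the same rate holds for $f^{avg}$ under every density allowed by Assumption 1.*

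*(ii) Let $s\le1$ and $0\le\sigma\le1$. With a suitable admissible $\lambda$, the bounds of Theorems 1 and 2 are at most*
$$C(\sigma^2/n)^{\frac{s\alpha}{s\alpha+1}}+Cn^{-s\alpha(1-\varepsilon)} .$$

For the NTK, part (i) gives the minimax rate $n^{-s(d+1)/(s(d+1)+d)}$ for all $s>0$, including $s<1/(d+1)$.

### 5.2 Lower Bounds for Each Ingredient Alone

**Theorem 4 (Order or Long Steps Alone).** *Let $\rho_X$ be uniform, $s>0$ and $0<\bar\eta<2$. For every $n$ there is a target satisfying the source condition such that, at every noise level, the last iterate of (3) has expected excess risk at least $c(\bar\eta)\,n^{-s}$ in each of the following cases.*

*(i) The examples are taken in arrival order, with arbitrary real step sizes independent of the data.*

*(ii) The pass is any ordered pass with step sizes at most $\bar\eta$.*

Part (i) has no stability or monotonicity hypothesis. It therefore covers cyclic, Chebyshev-type, random and negative step sizes.

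## 6 Discussion

### 6.1 Why Nearby Examples Permit Long Steps

A unit step at $x'$ acts on the error through the orthogonal projection $\mathbf P_{x'}=I-K_{x'}\otimes K_{x'}$. Place a step of size $\eta$ at $x$ between unit steps at $x'$ and $x''$. The product of the three maps differs from the contraction $\mathbf P_{x''}\mathbf P_{x'}$ by a rank-one operator of norm
$$\eta\,\sqrt{1-K(x,x')^2}\,\sqrt{1-K(x,x'')^2}.$$
For independent inputs this is of order $\eta$. For the NTK and inputs within distance $r$, it is $O(\eta r)$, so steps of size nearly $1/r$ are affordable. On harmonics of degree much larger than $1/r$, the three evaluations are almost uncorrelated, and the long step makes its full progress $\eta\mu_k$.

For smoother kernels, the nested words also cancel the low-order Taylor terms of $K_x$. This permits steps of size nearly $r^{-2\nu}$. A window of $B$ examples supplies neighbors at distance about $B^{-1/d}$, so it raises the usable step size to nearly $B^{\alpha-1}$.

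### 6.2 Scope

The dimension is fixed. The constants are large, and a constant fraction of the examples is skipped. The results concern rates, and we make no claim about practical performance. The choice of $\lambda$ uses $s$, as in [1]. We prove the last-iterate bound only for uniform inputs. Theorem 4(i) does not cover step sizes that depend on the inputs.

## A Local Properties of the Dot-Product Kernel

**Lemma 1 (Polynomial Approximation).** *On every cap of radius $t\le1$, the map $x\mapsto K_x$ is uniformly within $Ct^{\nu'}$ of an $\mathcal H$-valued polynomial of degree at most $\lfloor\nu'\rfloor$ in geodesic normal coordinates.*

*Proof.* For $\mu_k>0$, let $Y_k(x)=Q_kK_x/\sqrt{N_k\mu_k}$, a unit vector in $\mathcal H$. Along a unit-speed great circle, $Y_k$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its $j$-th derivative has norm at most $k^j$.

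Expand $Y_k$ at the center of the cap to order $\ell=\lfloor\nu'\rfloor$. The remainder is at most $(kt)^{\ell+1}$ if $kt\le1$, and at most $C(kt)^\ell$ otherwise. In both cases it is at most $C(kt)^{\nu'}$. Remainders of different degrees are orthogonal, and $\sum_kN_k\mu_kk^{2\nu'}<\infty$ because $\nu'<\nu$. Hence the Taylor polynomials of the $Q_kK_x$ sum to a polynomial with the stated error. ∎

**Lemma 2 (Local Frame).** *Fix $\Gamma\ge2$, let $\tau$ be large enough depending on $\Gamma$, and put $\delta=\tau^{-\theta}$. Then $\eta$ exists and $1\le q\le D$. From now on redefine $v_{q+1}=1/\eta$.*

*Put any probability measure on each $U_i$, and let $k_i$ be the mean of $K_x$ under it. Then $k_1,\dots,k_q$ are linearly independent. Let $e_1,\dots,e_q$ be their Gram–Schmidt vectors, and let $\Pi_j$ project onto $\{k_1,\dots,k_j\}^\perp$. Let $\varphi_l=e_l/\sqrt{v_l}$, with mean $\bar\varphi_{li}$ on $U_i$. Then $\bar\varphi_{li}=0$ for $l>i$, and for every $x\in U_i$,*
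$$|\varphi_l(x)|\le2,\qquad|\varphi_l(x)-\bar\varphi_{li}|\le\delta,\qquad|\varphi_i(x)-1|\le\delta, \tag{6}$$
$$\|\Pi_jK_x\|_{\mathcal H}^2\le\delta^2v_{j+1}\qquad(i\le j\le q). \tag{7}$$

*Proof.* All norms in this proof are $\mathcal H$-norms. Let $\Pi_j^\circ$ project onto $\{K_{X_1},\dots,K_{X_j}\}^\perp$, and let $e_l^\circ$ be the corresponding Gram–Schmidt vectors. By greediness, $|e_l^\circ(X)|\le\sqrt{v_l}=e_l^\circ(X_l)$ on $\mathcal C$. Also $e_l^\circ(X_i)=0$ for $i<l$. Back-substitution in this triangular system gives
$$K_X=\sum_{i<j}\ell_iK_{X_i}+\Pi^\circ_{j-1}K_X,\qquad\sum_i|\ell_i|\le2^j\qquad(X\in\mathcal C). \tag{8}$$

*Number of pivots.* By Lemma 1, every $K_X$ with $X\in\mathcal C$ is within $Ch^{\nu'}$ of one subspace of dimension at most $D$. By (8), so is $\sqrt{v_j}\,e_j^\circ$ for $j\le D+1$. The squared distances of $D+1$ orthonormal vectors from such a subspace sum to at least $1$. Hence the original greedy values satisfy
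$$v_{D+1}\le Ch^{2\nu'}=C\tau^{-1-4\theta}\le\Gamma^{-D}/\tau .$$
Only $v_1,\dots,v_D$ can therefore lie in the $D+1$ disjoint intervals $(\Gamma^{-i}/\tau,\Gamma^{1-i}/\tau]$, $0\le i\le D$. One of these intervals is free, which gives $\eta$ and $1\le q\le D$.

*The frame.* For an orthogonal projection $\Pi$, let $S(\Pi)=\sup_{X\in\mathcal C}\|\Pi K_X\|$. A polynomial of bounded degree has Lipschitz constant on the ball of radius $2h$ at most $C/h$ times its supremum on the ball of radius $h$. Lemma 1 on the doubled cap thus gives, for $x\in U_i$,
$$\|\Pi(K_x-K_{X_i})\|\le C\tfrac rhS(\Pi)+Ch^{\nu'}\le\delta_1\big(S(\Pi)+\eta^{-1/2}\big),\qquad\delta_1=C\Gamma^{D/2}\tau^{-2\theta}. \tag{9}$$
By convexity, (9) also holds with $k_i$ in place of $K_x$.

Apply $\Pi_{j-1}$ to (8), and use $\Pi_{j-1}k_i=0$ for $i<j$. For $j\le q+1$ this gives
$$S(\Pi_{j-1})\le\sqrt{v_j}+C\delta_1\big(S(\Pi_{j-1})+\eta^{-1/2}\big),$$
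so $S(\Pi_{j-1})\le(1+C\delta_1)\sqrt{v_j}$. By (9), for every $i$ and every $x\in U_i$, the images of $K_x$, $K_{X_i}$ and $k_i$ under $\Pi_{j-1}$ are within $C\delta_1\sqrt{v_j}$ of one another.

It remains to show that $\|\Pi_{j-1}k_j\|\ge(1-C\delta_1)\sqrt{v_j}$ for $j\le q$. Suppose this holds for smaller indices. Then the triangular matrix $(\bar\varphi_{li})_{l,i<j}$ has bounded entries and diagonal entries at least $1/2$. Hence
$$K_{X_j}=\sum_{i<j}\ell_i'k_i+\Pi_{j-1}K_{X_j},\qquad \sum_i|\ell_i'|\le C .$$
Applying $\Pi_{j-1}^\circ$ and using (9) gives $\sqrt{v_j}\le C\delta_1\sqrt{v_j}+\|\Pi_{j-1}k_j\|$, which completes the induction.

Finally, $\varphi_l(x)=\langle e_l,\Pi_{l-1}K_x\rangle/\sqrt{v_l}$, and $C\delta_1\le\delta$ for large $\tau$. The estimates above give (6) and (7). ∎

**Lemma 3 (Detection of High Degrees).** *For a cap $U$ of radius $r=\tau^{-b}$, define the quadratic form*
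$$\mathcal K_U(u)=\min_{g\in\mathcal H}\big\{\|g\|_{\mathcal H}^2+\tau\operatorname{avg}_U(u-g)^2\big\}.$$
*There is a constant $C_1\ge1$ such that, if $\tau$ is large and the center of $U$ is uniform,*
$$\mathbb E\,\mathcal K_U(u)\ge c\tau\sum_{k\ge C_1/r}\|Q_ku\|^2\qquad(u\in\mathcal H).$$

*Proof.* The averaged form is nonnegative and rotation invariant, so it suffices to treat $u$ of a single degree $k$.

Let $U'$ be the concentric cap of radius $\kappa r$, where $\kappa<1$. On $U$, any $g\in\mathcal H$ is within $Cr^{\nu'}\|g\|_{\mathcal H}$ of a polynomial of bounded degree. The oscillation of that polynomial on $U'$ is at most $C\kappa$ times its root mean square on $U$. Since $r^{2\nu'}\le1/\tau$, writing $u=(u-g)+g$ gives
$$\operatorname{Var}_{U'}(u)\le C\kappa^{-d}\mathcal K_U(u)/\tau+C\kappa^2\operatorname{avg}_Uu^2. \tag{10}$$

By the Funk–Hecke formula, $\mathbb E\operatorname{Var}_{U'}(u)=(1-t_k^2)\|u\|^2$. Here $t_k$ is the average of $G(t)=P_k(\cos t)$ over $[0,\kappa r]$ with weight $\sin^{d-1}t$. We have
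$$(\sin^{d-1}t\;G')'=-k(k+d-1)\sin^{d-1}t\;G,\qquad |G'|\le k,\qquad \int_0^a\sin^{d-1}t\,dt\ge \frac ad\sin^{d-1}a .$$
Integrating the first identity gives $|t_k|\le d/(k\kappa r)$, which is at most $1/2$ when $k\ge2d/(\kappa r)$. Take expectations in (10), and fix $\kappa$ with $C\kappa^2\le1/4$. ∎

## B General Bound for One Block

In this section SGD starts from $u\in\mathcal H$ and uses arbitrary labels $z_i$. Step $i$ adds $a_iK_{x_i}$ to the current function $g$, where $a_i=\eta_i(z_i-g(x_i))$. The *mass* of a run is $m=\sum_i|a_i|$.

Define the *amplitudes* $\psi_l(g)=\sqrt{v_l}\langle g,e_l\rangle_{\mathcal H}$. Then
$$g(x)=\sum_{l\le j}\psi_l(g)\varphi_l(x)+(\Pi_jg)(x),$$
and step $i$ changes $\psi_l$ by $a_iv_l\varphi_l(x_i)$.

In Lemmas 4 and 5, the constants $C$ depend only on $D$ and $R$, and not on $\Gamma$. We take $\tau$ so large that $\delta$ is small relative to these constants and $\delta^{R-1}\le\tau^{-2}\le1/\eta$.

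### B.1 Analysis of the Nested Words

**Lemma 4.** *Run $W_j$ from $u$, with any inputs in the prescribed caps and any labels. Put*
$$\omega=\max_{l\le j}|\psi_l(u)|/v_l,\qquad \zeta=\max_i|z_i-(\Pi_ju)(x_i)| .$$
*Then the mass and the output $u'$ satisfy*
$$m\le C(\omega+\zeta/v_j),\qquad\max_{l\le j}|\psi_l(u')|\le C(\zeta+\delta v_{j+1}\omega).$$

*Proof.* We use induction on $j$. The empty word has no mass and no amplitudes to control.

Put $\zeta'=\zeta+\delta^2v_{j+1}m$. By (7), every iterate $g$ of the run satisfies $|z_i-(\Pi_jg)(x_i)|\le\zeta'$ for all $i$. For the current iterate write
$$\chi=\max_{l<j}|\psi_l|,\qquad\psi=|\psi_j|,\qquad\omega'=\max_{l<j}|\psi_l|/v_l .$$

*One copy of $W_{j-1}$.* On the caps used by $W_{j-1}$ we have $|\varphi_j|\le\delta$. The induction hypothesis therefore applies with $\zeta'+\delta\psi$ in place of $\zeta$. The copy has mass
$$m'\le C\big(\omega'+(\zeta'+\delta\psi)/v_j\big).$$
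It ends with $\chi\le C(\zeta'+\delta\psi+\delta v_j\omega')$, and it changes $\psi_j$ by at most $\delta v_jm'$. In particular, the initial copy has mass at most $C(\omega+\zeta'/v_j)$ and ends with $\chi+\psi\le C(\zeta'+v_j\omega)$.

*One cycle $j\,W_{j-1}$.* Let the cycle start from $(\chi,\psi)$. Its first coefficient satisfies $|a|\le C(\chi+\psi+\zeta')/v_j$. That step replaces $\psi_j$ by
$$(1-\varphi_j(x)^2)\psi_j+O(\chi+\zeta'),\qquad\text{where }|1-\varphi_j(x)^2|\le3\delta,$$
and it leaves $\omega'\le\chi/v_j+2|a|$. By the previous paragraph, the whole cycle has mass at most $C(\chi+\psi+\zeta')/v_j$ and ends with
$$\chi^+\le C\big(\zeta'+\delta(\chi+\psi)\big),\qquad\psi^+\le C(\zeta'+\chi+\delta\psi).$$
Two consecutive cycles thus replace $\chi+\psi$ by at most $C(\zeta'+\delta(\chi+\psi))$.

*Conclusion.* After $2R$ cycles,
$$m\le C(\omega+\zeta'/v_j),\qquad\chi+\psi\le C(\zeta'+\delta^Rv_j\omega).$$
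Since $\zeta'/v_j\le\zeta/v_j+\delta^2m$, the term $C\delta^2m$ can be absorbed, which proves the mass bound. It follows that $\zeta'\le C(\zeta+\delta^2v_{j+1}\omega)$. Together with $\delta^Rv_j\le\delta v_{j+1}$, this proves the amplitude bound. ∎

### B.2 Effect of the Long Step

**Lemma 5.** *The constants $\Gamma$ and $\tau_0$ can be chosen so that the following holds for every $\tau\ge\tau_0$ and all probability measures on the caps. Run the block from $u$. Given the choice of the middle cap, let the pairs $(x_i,z_i)$ be independent, with $x_i$ drawn from the measure on its cap. Let $x_*$ be the middle input, and put*
$$\tilde u=\Pi_qu,\qquad\mathcal D=\|u-\tilde u\|_{\mathcal H}^2+\eta\,\mathbb E\,\tilde u(x_*)^2,\qquad Z=\sum_i\mathbb Ez_i^2<\infty .$$
*Then the output $u'$ satisfies*
$$\mathbb E\|u'\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2-\tfrac12\mathcal D+2\eta Z,\qquad\mathbb E\big[m^2/\eta+\|u'-u\|_{\mathcal H}^2\big]\le C(\mathcal D+\eta Z).$$

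*Proof.* Let $\omega=\max_l|\psi_l(u)|/v_l$, $\zeta=\max_i|z_i-\tilde u(x_i)|$ and $\Omega=\omega+\eta\zeta$. We have $\omega^2\le\eta\|u-\tilde u\|_{\mathcal H}^2$. Since the middle cap is chosen uniformly, $\mathbb E\tilde u(x_i)^2\le q\,\mathbb E\tilde u(x_*)^2$ for every $i$. Hence
$$\mathbb E\Omega^2/\eta+\eta\sum_i\mathbb E\tilde u(x_i)^2\le C(\mathcal D+\eta Z). \tag{11}$$

*Pathwise bounds.* As before, $\zeta'=\zeta+\delta^2m/\eta$ bounds $|z_i-(\Pi_qg)(x_i)|$ for every iterate $g$. By Lemma 4, the first $W_q$ has mass at most $C(\omega+\eta\zeta')$ and leaves amplitudes at most $C(\zeta'+\omega/\eta)$. The middle coefficient is then at most $C(\omega+\eta\zeta')$ in absolute value. Each step changes $\psi_l/v_l$ by at most $2|a_i|$, so Lemma 4 gives the same two bounds for the second $W_q$. Absorbing $C\delta^2m$ yields
$$m\le C\Omega,\qquad\zeta'\le C\Omega/\eta,\qquad\max_l|\psi_l(u')|\le C\Omega/\eta .$$
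Using $v_q>\Gamma/\eta$ and (7), we obtain
$$\|(I-\Pi_q)u'\|_{\mathcal H}^2\le\frac{C\Omega^2}{\Gamma\eta},\qquad\|\Pi_q(u'-u)\|_{\mathcal H}^2\le\frac{C\delta^2\Omega^2}\eta. \tag{12}$$
With (11), this proves the second claim.

*Expansion of the coefficients.* Consider a step with $\eta_i=1/v_j$, where $j=q+1$ stands for the middle step. We claim that all amplitudes just before it are at most $C\Omega v_j$.

For $l\ge j$, this follows from the bound $|\psi_l|/v_l\le\omega+2m$, which holds throughout the run. For $l<j$, note that the step immediately follows a complete copy of $W_{j-1}$. At the start of that copy, the two parameters of Lemma 4 are at most $C\Omega$ and $\zeta'+2\sum_{l\ge j}|\psi_l|\le C\Omega v_j$, respectively. Lemma 4 then proves the claim.

Now replace each $\varphi_l(x_i)$ by its mean on the cap of slot $i$, and replace $(\Pi_qg)(x_i)$ by $\tilde u(x_i)$. By (6), (7) and the claim,
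$$a_i=\bar a_i+\eta_i\big(z_i-\tilde u(x_i)\big)+O(\delta\Omega),$$
where $\bar a_i$ depends only on earlier examples and on the choice of the middle cap.

The function $\tilde u$ has mean $\langle\tilde u,k_l\rangle_{\mathcal H}=0$ on every cap $U_l$. Therefore $\mathbb E[\bar a_i\tilde u(x_i)]=0$. The inequality $2(z-t)t\le z^2-t^2$ and (11) now give
$$2\,\mathbb E\sum_ia_i\tilde u(x_i)\le\eta Z-\eta\,\mathbb E\tilde u(x_*)^2+C\delta(\mathcal D+\eta Z).$$

*Conclusion.* Expand
$$\|u'\|_{\mathcal H}^2=\|(I-\Pi_q)u'\|_{\mathcal H}^2+\|\tilde u\|_{\mathcal H}^2+2\sum_ia_i\tilde u(x_i)+\|\Pi_q(u'-u)\|_{\mathcal H}^2 .$$
Taking expectations and using (11) and (12),
$$\mathbb E\|u'\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2-\mathcal D+\eta Z+C(\Gamma^{-1}+\delta)(\mathcal D+\eta Z).$$
Fix $\Gamma$, and then $\tau_0$, so that $C(\Gamma^{-1}+\delta)\le1/2$ and all the preceding largeness requirements hold. ∎

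### B.3 Bound for a Mixed Block

An *ideal mixed block* is filled as follows. Given the regions, each slot $U$ is independently nonempty with probability $1-\exp(-\rho_X(U)/(2^{d+2}|U|))$. A nonempty slot holds an independent example from $\rho$ conditioned on $x\in U$. By Assumption 1, the block is run with conditional probability at least $c$. A skipped block has $u'=u$ and $m=0$.

Define
$$\gamma_\tau=\max\{1,\tau\}^{-\beta},\qquad\mathcal E_\tau(u)=\sum_k\min\{\tau\mu_k,\gamma_\tau\}\,\|Q_ku\|_{\mathcal H}^2 .$$
Suppose the current error is $f-f^*=u+w$, with $u\in\mathcal H$ and $w\in L^2$. After a block, the error is $u'+w$, where $u'$ is the output of the run from $u$ with labels $z_i=y_i-f^*(x_i)-w(x_i)$.

**Proposition 2.** *There is $c_0>0$ such that, for every $\tau>0$, an ideal mixed block of scale $\tau$ satisfies*
$$\mathbb E\|u'\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2-c_0\Big(\mathcal E_\tau(u)+\frac{\mathbb Em^2}\tau+\mathbb E\|u'-u\|_{\mathcal H}^2\Big)+C\tau\big(\sigma^2+\|w\|^2\big). \tag{13}$$
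*With zero labels, the last term is absent.*

*Proof.* Condition on the chosen scale $\tau'\le\tau$.

Suppose first that $\tau'\ge\tau_0$. Rotations act unitarily on $\mathcal H$, so Lemma 5 applies to each rotated block, with $\eta\asymp\tau'$. Averaging over the rotation gives $\mathbb EZ\le C(\sigma^2+\|w\|^2)$. Taking $g=u-\tilde u$ and using the density bounds gives $\mathcal D\ge c\,\mathcal K_{U_1}(u)$.

Add a small multiple of the second inequality of Lemma 5 to the first. Weight the result by the probability of running the block, which lies in $[c,1]$, and apply Lemma 3. This gives (13) with $\mathcal E_\tau(u)$ replaced by
$$\sum_{k\ge C_1\tau'^b}\tau'\mu_k\|Q_ku\|_{\mathcal H}^2 .$$

If $\tau'<\tau_0$, the block is one step of size $\eta=\tau'/\tau_0<1$. In that case
$$\|u'\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2+\eta\big(z^2-u(x)^2\big),\qquad\|u'-u\|_{\mathcal H}^2=m^2\le2\eta^2\big(z^2+u(x)^2\big).$$
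The same conclusion follows, with the sum taken over all $k$.

It remains to average over $\tau'$. Fix $k$ with $\mu_k>0$, and let $\tau'$ be the largest listed scale whose sum includes $k$. If $\tau'=\tau$, degree $k$ receives weight at least $\tau\mu_k/2$. Otherwise $k<C_1(2\tau')^b$, so $\tau'\ge c(k+1)^{1/b}$ and $k+1\le C\tau^b$. This scale has probability at least $c/\log\tau$, and
$$\frac{\tau'\mu_k}{\log\tau}\ge\frac{c(k+1)^{1/b-d\alpha}}{\log\tau}\ge\frac{c\,\tau^{1-bd\alpha}}{\log\tau}\ge c\gamma_\tau .\qquad∎$$

## C Proof of Optimal Rates

### C.1 Reduction to Independent Blocks

Let $\lambda$ be admissible, let $N=\lambda^{-1/\alpha}$, and suppose $\tau\le C/(n\lambda)$. Since $n\ge N^{1+\varepsilon}$, we have $\tau\le CN^{\alpha-1-\varepsilon}$. We also have $\tau\le CB_\lambda^{\alpha-1}$. The exponent $\beta$ satisfies $\beta(\alpha-1-\varepsilon)\le1$ and $\beta(\alpha-1)\le1+\varepsilon/4$. Therefore
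$$1/\gamma_\tau\le C\lambda^{-1/\alpha}\le Cn^{1-\varepsilon},\qquad1/\gamma_\tau\le Cn^{-\varepsilon/4}B. \tag{14}$$
Both schedules have $\tau_j\le C/(n\lambda)$ for all $j$.

**Lemma 6.** *For large $n$, the expected excess risk of either algorithm is at most twice its value under independent ideal mixed blocks.*

*Proof.* Draw the regions and the counts once, without redrawing. Let $r_0$ be the smallest radius that the schedule can use, or $1$ if it uses no cap. Since $bd<\beta$, (14) gives $Br_0^d\ge cn^{\varepsilon/4}$.

Take an $r_0$-net of the sphere with at most $Cr_0^{-d}\le Cn$ points. The left side of (5) at $x$ is at most $\sum_U\mathbf 1_{2U}(x^\circ)/|U|$. Here $x^\circ$ is a nearest net point and $2U$ is the doubled cap. Since $|2U|\le2^d|U|$, this sum has mean at most $2^dB$. Different blocks contribute independent terms, each at most $Cr_0^{-d}$. By Chernoff's bound, the sum exceeds $2^{d+1}B$ with probability at most $\exp(-cn^{\varepsilon/4})$.

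A count exceeds $B$ with probability at most $e^{-cB}$. A union bound over net points and windows shows that the draw is accepted with probability at least $1/2$.

Now define a process without conditioning on acceptance. Give every window an unlimited supply of independent examples. Use the stated assignment rule when (5) holds, and fill the slots directly from the ideal law otherwise.

In the first case, Poisson splitting shows that the slots receive independent Poisson numbers of examples, with means $\rho_X(U)/(2^{d+2}|U|)$ and the required conditional laws. So this process consists of independent ideal mixed blocks. The actual algorithm has the law of this process conditioned on acceptance, and the excess risk is nonnegative. ∎

From now on the blocks are ideal and independent. Time $t$ counts blocks, and $F_t$ is the error after $t$ blocks. We write $\Delta_t=F_{t+1}-F_t$, with mass $m_t$. Finally, $\tilde\Delta_t$ is $\Delta_t$ minus its conditional mean given the past.

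### C.2 Proof of Theorem 1

Choose $\Lambda$ with $e^{-c_0\Lambda}=2^{-p}$. Since $M_j\ge cn/\log^2n$, (14) shows that for large $n$,
$$\min\{\tau_j\mu_k,\gamma_{\tau_j}\}\ge\Lambda/M_j\qquad\text{whenever }\mu_k\ge\lambda_j. \tag{15}$$

Let $j(t)$ be the stage of block $t+1$, with $j(t)=J$ at the final time. Split the error as
$$F_t=u_t+w_t,\qquad u_t=\sum_{k:\,\mu_k\ge\lambda_{j(t)}}Q_kF_t .$$
At the final time $u_t=0$, because $\mu_k\le1<\lambda_J$. Put
$$S=\sigma^2+\mathcal A_\lambda(f^*)+\max_t\mathbb E\|w_t\|^2,$$
which is finite by (13). We bound the masses in terms of $S$, and then bound $S$ in terms of the masses.

*Low degrees.* Let $V_t=\mathbb E\|u_t\|_{\mathcal H}^2$, and apply (13) conditionally to the pair $(u_t,w_t)$. The set of low degrees never grows, so $u_{t+1}$ is an $\mathcal H$-orthogonal projection of $u_t'$. In stage $j$, (15) therefore gives
$$V_{t+1}\le(1-c_0\Lambda/M_j)V_t-c_0\,\mathbb Em_t^2/\tau_j+C\tau_jS. \tag{16}$$

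Let $V^{(j)}$ be the value at the start of stage $j$. Then $V^{(0)}\le S/\lambda$ and $V^{(j+1)}\le2^{-p}V^{(j)}+CS/\lambda_j$. As $p\ge2$, it follows that $V^{(j)}\le CS/\lambda_j$ for all $j$. Summing (16) over stage $j$ yields
$$\sum_{t:\,j(t)=j}\mathbb Em_t^2\le\frac{CS}{\lambda_j^2M_j}. \tag{17}$$

*High degrees.* The label noise is conditionally centered, so $F_{t+1}=\mathbf M_{j(t)}F_t+\tilde\Delta_t$ for bounded linear operators $\mathbf M_j$ on $L^2$. For uniform inputs these operators commute with rotations, and hence preserve each degree.

If $\mu_k=0$, then $\mathbf M_j$ is the identity on degree $k$, because all updates lie in $\mathcal H$. If $\mu_k>0$, apply Jensen's inequality to (13) with zero labels. This shows that $\mathbf M_j$ is a contraction on degree $k$. By (15), if $\lambda_j\le\mu_k$, then $\mathbf M_j^{M_j}$ multiplies squared norms in degree $k$ by at most $2^{-p}$.

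Fix $t$ and a degree with $\mu_k<\lambda_{j(t)}$. Every stage $l$ with $\lambda_l\le\mu_k$ is complete by time $t$. Together, these stages contract squared norms by a factor at most $\min\{1,\lambda/\mu_k\}^p$. Those after stage $i$ contract them by a factor at most $\min\{1,2\lambda_i/\mu_k\}^2$.

The martingale increments are orthogonal, and (1) gives $\mathbb E\|Q_k\tilde\Delta_t\|^2\le N_k\mu_k^2\,\mathbb Em_t^2$. With (17), we obtain
$$\mathbb E\|Q_kF_t\|^2\le\min\{1,\lambda/\mu_k\}^p\|Q_kf^*\|^2+CS\sum_{i<J}\frac{N_k\min\{\mu_k,2\lambda_i\}^2}{\lambda_i^2M_i}.$$
Sum over these degrees. By (4), the $i$-th term contributes at most $CS\lambda_i^{-1/\alpha}/M_i$. Since $\sum_i(i+1)^22^{-i/\alpha}<\infty$,
$$\mathbb E\|w_t\|^2\le\mathcal A_{\lambda,p}(f^*)+CS\lambda^{-1/\alpha}/n. \tag{18}$$

*Conclusion.* We have $\lambda^{-1/\alpha}/n\le n^{-\varepsilon}$ and $\mathcal A_{\lambda,p}\le\mathcal A_\lambda$. For large $n$, maximizing (18) over $t$ gives $S\le2\sigma^2+4\mathcal A_\lambda(f^*)$. Substituting this into (18) at the final time proves the theorem. ∎

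### C.3 Proof of Theorem 2

Rotation invariance is now unavailable. We use instead the fact that blocks are palindromes, together with a spectral analysis of averaging in the manner of [2].

**Lemma 7 (One Averaged Stage).** *If stage $j$ starts from a fixed error $F_0$, then its averaged error $\bar F$ satisfies*
$$\mathbb E\,\mathcal A_{\lambda_{j+1}}(\bar F)\le C\,\mathcal A_{\lambda_j}(F_0)+C\sigma^2\lambda_j^{-1/\alpha}/n .$$

*Proof.* Write $\tau=\tau_j$, $M'=M_j\asymp n$, $N=\lambda_j^{-1/\alpha}$ and $\mathcal A=\mathcal A_{\lambda_j}(F_0)$. Since $\lambda_j$ is admissible, (14) gives $1/\gamma_\tau\le CN$.

Let $u_0$ be the part of $F_0$ in degrees with $\mu_k\ge\lambda_j$, and let $w=F_0-u_0$. Then $\lambda_j\|u_0\|_{\mathcal H}^2+\|w\|^2=\mathcal A$. Keep $w$ fixed and put $u_t=F_t-w$. We have
$$u_{t+1}=(I-\mathbf A)u_t+\mathbf b+\tilde\Delta_t .$$
Here $I-\mathbf A$ is the mean of the product of the maps $I-\eta_iK_{x_i}\otimes K_{x_i}$ over a block. The vector $\mathbf b$ is the mean output of a block started at $0$ with labels $-w(x_i)$.

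*The mean dynamics.* Reversing a block does not change its law, so $\mathbf A$ is self-adjoint on $\mathcal H$. Let $m(v)$ be the mass of the zero-label run from $v$. Jensen's inequality and (13) give $\|I-\mathbf A\|\le1$ and
$$2\langle v,\mathbf Av\rangle_{\mathcal H}\ge c_0\big(\mathcal E_\tau(v)+\mathbb E\,m(v)^2/\tau\big). \tag{19}$$

Taking adjoints in the product gives $\langle v,\mathbf b\rangle_{\mathcal H}=\mathbb E\sum_ia_i^{\rm rev}w(x_i)$, where $a_i^{\rm rev}$ are the coefficients of the reversed zero-label run from $v$. By Cauchy–Schwarz and (19),
$$\langle v,\mathbf b\rangle_{\mathcal H}^2\le C\|w\|^2\,\mathbb E\,m(v)^2\le C\tau\|w\|^2\langle v,\mathbf Av\rangle_{\mathcal H}.$$
With $\mathbf R=\mathbf A+I/M'$, this implies $\|\mathbf R^{-1/2}\mathbf b\|_{\mathcal H}^2\le C\tau\|w\|^2$.

*The fluctuations.* By (19), $\mathbf R\succeq c(\mathcal E_\tau+I/M')$ as quadratic forms. Invert this inequality and use (1) and (4):
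$$\|\mathbf R^{-1/2}\Delta_t\|_{\mathcal H}^2\le\frac C{\gamma_\tau}\|\Delta_t\|_{\mathcal H}^2+\frac{Cm_t^2}\tau\sum_k\frac{N_k\mu_k}{\mu_k+\lambda_j}\le CN\Big(\|\Delta_t\|_{\mathcal H}^2+\frac{m_t^2}\tau\Big).$$
Summing (13) over the stage and using $\|u_0\|_{\mathcal H}^2\le M'\tau\mathcal A$ then gives
$$\sum_t\mathbb E\|\mathbf R^{-1/2}\tilde\Delta_t\|_{\mathcal H}^2\le CNM'\tau(\sigma^2+\mathcal A).$$

*The average.* Put $\mathbf G_t=\sum_{i<t}(I-\mathbf A)^i$. The average of $u_0,\dots,u_{M'-1}$ is
$$\bar u=\frac1{M'}\Big(\mathbf G_{M'}u_0+\sum_{t<M'}\mathbf G_t\mathbf b+\sum_{t<M'}\mathbf G_{M'-1-t}\tilde\Delta_t\Big).$$
For $a\in[0,2]$ we have $|\sum_{i<t}(1-a)^i|\le\min\{t,2/a\}$. Hence $\|\mathbf R\mathbf G_t\|\le3$ for $t\le M'$. The preceding bounds and martingale orthogonality yield
$$\frac1\tau\,\mathbb E\|\mathbf R^{1/2}\bar u\|_{\mathcal H}^2\le C\Big(\frac{\|u_0\|_{\mathcal H}^2}{M'\tau}+\|w\|^2+\frac N{M'}(\sigma^2+\mathcal A)\Big)\le C\Big(\mathcal A+\frac{\sigma^2N}n\Big).$$

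By (19), the left side is at least $c\,\mathbb E\,\mathcal E_\tau(\bar u)/\tau=c\,\mathbb E\,\mathcal A_{\gamma_\tau/\tau}(\bar u)$. By (14), $\gamma_\tau/\tau=\gamma_\tau M'\lambda_j\ge c\lambda_{j+1}$. The lemma follows from $\mathcal A_{\lambda_{j+1}}(\bar u+w)\le2\mathcal A_{\lambda_{j+1}}(\bar u)+2\|w\|^2$. ∎

Apply Lemma 7 conditionally to each of the at most $1+\alpha/\varepsilon$ stages. Since $\lambda_J>1$, we have $\mathcal A_{\lambda_J}=\|\cdot\|^2$. Thus
$$\mathbb E\|f^{avg}-f^*\|^2\le C\mathcal A_\lambda(f^*)+C\sigma^2\lambda^{-1/\alpha}/n .$$
Inequality (2) and the density bounds give Theorem 2. ∎

### C.4 Proof of Corollary 3

For uniform inputs and $p\ge\max\{s,2\}$, the source condition gives $\mathcal A_{\lambda,p}(f^*)\le\lambda^s$ and $\mathcal A_\lambda(f^*)\le\lambda^{\min\{s,1\}}$. For a general density and $s\le1$, expansion in the eigenbasis of $T$ bounds the minimum in Theorem 2 by $\lambda^s$.

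The value of $\lambda$ in part (i) is admissible, and substitution proves that part. For part (ii), take
$$\lambda=\max\big\{(\sigma^2/n)^{\alpha/(s\alpha+1)},\ n^{-\alpha(1-\varepsilon)}\big\}.$$
Then $\sigma^2\lambda^{-1/\alpha}/n\le\lambda^s$, so both bounds are at most $C\lambda^s$. ∎

## D Lower Bounds for Arrival Order and for Stable Steps

We prove Theorem 4. Let $c_1>0$ be a small constant, chosen below. By Assumption 2, there is a degree $k_0\ge1$ with $cc_1/n\le\mu_{k_0}\le c_1/n$. Take $f^*$ of degree $k_0$ with $\|f^*\|^2=\mu_{k_0}^s$. It suffices to show that the expected excess risk is at least $\|f^*\|^2/4$.

### D.1 Arrival Order

Condition on the step sizes. Put
$$E_{k,t}=\mathbb E\|Q_k(f_t-f^*)\|^2,\qquad \sigma_0^2=\mathbb E(y-f^*(x))^2,\qquad V_t=\sigma_0^2+\sum_kE_{k,t}.$$
Expanding (3) and using (1) gives an exact recursion, of the type studied in [21]:
$$E_{k,t}=(1-2\eta_t\mu_k)E_{k,t-1}+\eta_t^2N_k\mu_k^2V_{t-1}.$$
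For $k\ge1$ we have $N_k\ge2$. Since also $E_{k,t-1}\le V_{t-1}$,
$$E_{k,t}\ge(1-\eta_t\mu_k)^2E_{k,t-1}+\tfrac12\eta_t^2N_k\mu_k^2V_{t-1}. \tag{20}$$

For $t\le t'$, let $G=1+\sum_{t<i\le t'}|\eta_i|$. If $\mu_k\le1/(2G)$, then $\prod_{t<i\le t'}(1-\eta_i\mu_k)^2\ge1/4$. Iterating (20), summing over these degrees and using (4) gives
$$V_{t'}\ge c_2\,\eta_t^2\,G^{-(2-1/\alpha)}\,V_{t-1}. \tag{21}$$

Fix $\ell_0\ge2$ such that
$$c_2\,4^\ell\,(4\ell^22^\ell)^{-(2-1/\alpha)}\ge1\qquad\text{for all }\ell\ge\ell_0,$$
and require $c_1\le2^{-\ell_0-2}$. We show by strong induction that $V_t\ge\sigma_0^2+\|f^*\|^2/4$ for all $t\le n$. Let $S_t=\sum_{i\le t}|\eta_i|$.

Suppose $S_t\le2^{\ell_0+1}n$. Then $S_t\mu_{k_0}\le1/2$, and (20) gives $E_{k_0,t}\ge\|f^*\|^2/4$.

Otherwise, the steps with $|\eta_i|\ge2^{\ell_0}$ contribute at least $S_t/2$ to $S_t$. Since $\sum_{\ell\ge2}\ell^{-2}<1$, there is an $\ell\ge\ell_0$ for which the steps with $|\eta_i|\in[2^\ell,2^{\ell+1})$ contribute at least $S_t/(2\ell^2)$. Let their times be $t_1<\dots<t_m$, and put $t_{m+1}=t+1$. Then $S_t/m\le4\ell^22^\ell$.

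Apply (21) to each pair $(t_i,\,t_{i+1}-1)$. The corresponding values of $G$ sum to at most $S_t$. The arithmetic–geometric mean inequality therefore gives
$$V_t\ge\Big(c_2\,4^\ell\,(S_t/m)^{-(2-1/\alpha)}\Big)^mV_{t_1-1}\ge V_{t_1-1}.$$
This completes the induction and proves part (i).

### D.2 Stable Step Sizes

Condition on the inputs and on the auxiliary random numbers. The conditional mean $\bar f$ of the output is the output of the same pass with labels $f^*(x_i)$.

A step of this noiseless pass has coefficient $a=\eta(f^*(x)-f(x))$. It changes $\|f\|_{\mathcal H}^2$ by
$$2af^*(x)-(2/\eta-1)a^2\le\frac{\bar\eta}{2-\bar\eta}\,f^*(x)^2 .$$
Each example is used at most once, so
$$\mathbb E\|Q_{k_0}\bar f\|^2\le\mu_{k_0}\,\mathbb E\|\bar f\|_{\mathcal H}^2\le\frac{c_1\bar\eta}{2-\bar\eta}\,\|f^*\|^2\le\frac14\|f^*\|^2,$$
provided $c_1\le(2-\bar\eta)/(4\bar\eta)$. The triangle inequality gives $\mathbb E\|\bar f-f^*\|^2\ge\|f^*\|^2/4$. By Jensen's inequality, the same bound holds for the actual output, which proves part (ii). ∎
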